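# Stationary Bandwidths for the Kernel Newsvendor Problem in Integrated Learning and Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Xu derived a first-order optimality system for training the bandwidth of a kernel newsvendor model by integrated learning and optimization (ILO). We ask which bandwidths solve this system. For $N$ samples with a smooth density and $d$ periodic contextual variables, we prove a phase transition at the scale
$$\theta_N=N^{-\frac1{d+1}}(\log N)^{\frac1{d+1}-\frac12}.$$
Between a large multiple of $\theta_N$ and a fixed constant, the system has no solution. Below a small multiple of $\theta_N$, the training problem has at least $N^{1+1/(2d+2)-o(1)}$ local minimizers, although it has only one variable. The last solution before the transition has regret $N^{-1/(d+1)+o(1)}$, whereas the best bandwidth attains order $N^{-4/(d+4)}$. Leave-one-out training does not remove the spurious minimizers, but its stationary bandwidths polynomially above the threshold are all asymptotically optimal. The transition is caused by empty balls in the sample.

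**Keywords.** Integrated learning and optimization, newsvendor problem, bandwidth selection, stationary points, phase transition

## 1 Introduction

We consider an ILO problem in which the bandwidth $\theta$ of a kernel demand model is trained on the cost of the orders it induces:
$$
\begin{aligned}
\min_{\theta>0}\quad &V_N(\theta):=\frac1N\sum_{n=1}^N L(z_n(\theta),Y_n)\\
\text{s.t.}\quad &z_n(\theta)=\arg\min_{z\ge0}\int L(z,y)\,F_{n,\theta}(\mathrm dy),\qquad n=1,\dots,N.
\end{aligned}\tag{1.1}
$$
The pairs $(X_n,Y_n)$ are independent observations of a $d$-dimensional context and a scalar demand. The cost is $L(z,y)=(1-\tau)(z-y)_++\tau(y-z)_+$ with $\tau\in(0,1)$. The predicted demand distribution is
$$
F_{n,\theta}(z)=\frac{\sum_m w_{nm}\Phi((z-Y_m)/\theta)}{\sum_m w_{nm}},\qquad
w_{nm}=e^{-|X_n-X_m|^2/2\theta^2}\ \ (m\ne n),\quad w_{nn}=\kappa,
$$
where $\Phi$ is the standard normal distribution function. For $\kappa=1$, this is the model of Tao and Xu [13, Section 5.2.2], which uses the loss of Elmachtoub and Grigas [3]. For $\kappa=0$, it is the leave-one-out version.

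When all orders are positive, the optimality system of [13] asks for multipliers $\eta_n$ with
$$
\sum_n\partial_\theta F_{n,\theta}(z_n)\eta_n=0,\qquad
0\in\partial_zL(z_n,Y_n)+\partial_zF_{n,\theta}(z_n)\eta_n,\qquad
F_{n,\theta}(z_n)=\tau .\tag{1.2}
$$
Eliminating the multipliers gives the equivalent condition
$$
0\in\mathcal D_N(\theta):=\Big\{\frac1N\sum_n\psi_n\,\theta z_n'(\theta):\ \psi_n\in\partial_zL(z_n(\theta),Y_n)\Big\}.
$$
The interval $\theta^{-1}\mathcal D_N(\theta)$ contains both one-sided derivatives of $V_N$.

For $\kappa=1$, we have $V_N(\theta)\to0$ as $\theta\to0$, so global minimization merely interpolates the data. Gradient methods, however, look for solutions of (1.2). We ask whether such solutions exist, where they lie, and how good their decisions are.

Kernel weights are standard in contextual optimization; see Ban and Rudin [1] and Bertsimas and Kallus [2]. The bias and variance of kernel quantile estimators are classical [10, 17], as is the optimism of in-sample criteria [12]. Härdle and Marron [6] prove the optimality of global cross-validation minimizers in mean regression, and Li et al. [9] study cross-validation for quantiles. The closest question to ours is that of Hall and Marron [5], who study local minima of the cross-validation criterion in density estimation. That criterion has no lower-level problem, and the transition found here comes from the lower level.

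Mei et al. [11] and Tian and Royset [14] prove consistency results for empirical stationary points. Wang et al. [16] use Kac–Rice formulas to count minima created by sampling in nonsmooth problems. These works concern averages of a fixed loss. In (1.1), every summand depends on the whole sample and the relevant parameters tend to zero.

We obtain three results, for smooth densities with periodic contexts.

- **(a)** Above a large multiple of $\theta_N$, we give a uniform expansion of the set $\mathcal D_N(\theta)$ (Theorem 3.4). It holds even where the estimated density $\partial_zF_{n,\theta}$, which (1.2) divides by, rests on a bounded effective number of observations.
- **(b)** Below a small multiple of $\theta_N$, we show that local minimizers occur at relative spacing at most $N^{\delta-1}(N\theta^d)^{-1/2}$, for any fixed $\delta>0$ (Theorem 4.3). Thus the range in (a) is optimal up to a constant, including its logarithmic factor. The local minimizers outnumber the samples.
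- **(c)** We determine the order of the regret at the last solution of the system of [13]. We also show that deleting the self-weight and excluding small bandwidths makes the first-order condition sufficient for asymptotic optimality (Corollaries 5.2 and 5.3).

The scale $\theta_N$ has a geometric meaning. The largest empty balls among $N$ points in dimension $d+1$ have radius $r\asymp(\log N/N)^{1/(d+1)}$; see Janson [7]. When an order $z_n(\theta)$ crosses such a ball, its speed is multiplied by roughly $e^{r^2/2\theta^2}$. This factor is a power of $N$ precisely when $\theta\asymp\theta_N$.

Section 2 collects the probabilistic tools. Sections 3 and 4 treat the two sides of the transition, and Section 5 draws the consequences for decisions. One Fourier argument is deferred to the Appendix.

### 1.1 Notation

Contexts lie in the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, with its flat distance $|x-x'|$. We write
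$$
\ell=\log N,\quad k=N\theta^d,\quad \sigma=\theta^2+k^{-1/2},\quad D=\theta\partial_\theta,\quad \varepsilon_0=\tfrac1{10(d+1)},
$$
$$
\psi(z,y)=\mathbf 1\{y<z\}-\tau,\qquad \chi(z,y)=\Phi((z-y)/\theta)-\tau .
$$
Positive constants $c,C$ may depend on the model and on fixed exponents, but not on $N,\theta,x,z$. The sample size is always large, and $\theta\le\theta_0$ for a small constant $\theta_0$ depending only on the model. A quantity is *negligible* if it is $O(N^{-a})$ for every $a$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

## 2 Preliminaries

### 2.1 The lower-level equation

Let $f$ be the density of $(X,Y)$ and $g$ that of $X$. Put $\Psi(x,z)=\int\psi(z,y)f(x,y)\,\mathrm dy$, and let $\Delta$ be the Laplacian in $(x,z)$. The following assumption is in force throughout.

**Assumption 1.** The density $f$ is $C^\infty$ and has compact support in $\mathbb T\times(0,\infty)$. For each $x$, the function $\Psi(x,\cdot)$ vanishes at a point $q(x)$ with $f_0(x):=f(x,q(x))>0$. The function $\beta(x):=-\Delta\Psi(x,q(x))/(2f_0(x))$ is not identically zero.

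The optimal order $q(x)$ is then unique and smooth. There is $\delta_0>0$ such that $f\ge c$ on $\{|y-q(x)|\le10\delta_0\}$. Define the positive constants
$$
A=\frac{\tau(1-\tau)}{2(4\pi)^{d/2}}\int_{\mathbb T}\frac g{f_0},\qquad B=\frac12\int_{\mathbb T}f_0\beta^2 .
$$
Suppressing $\theta$, set
$$
G(x,z)=\sum_m\alpha(X_m,Y_m),\qquad \alpha(x',y)=e^{-|x-x'|^2/2\theta^2}\chi(z,y),
$$
and $G_n(z)=G(X_n,z)-(1-\kappa)\chi(z,Y_n)$. Each $G_n$ is strictly increasing. Its zero is within $C\theta$ of the range of the demands, so it is positive and equals $z_n(\theta)$. Moreover,
$$
Dz_n=-\frac{DG_n(z_n)}{\partial_zG_n(z_n)},\qquad
\partial_zG(x,z)=\frac1{\sqrt{2\pi}\,\theta}\sum_m e^{-(|x-X_m|^2+(z-Y_m)^2)/2\theta^2}.\tag{2.1}
$$
We call $Dz_n$ the *velocity* of the $n$th order. Let $\lambda=Nf\,\mathrm dx\,\mathrm dy$, and put
$$
\bar G=\int\alpha\,\mathrm d\lambda,\quad s^2=\int\alpha^2\,\mathrm d\lambda,\quad
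\mu=k(2\pi)^{d/2}f_0(x),\quad s_0^2=k\pi^{d/2}g(x)\tau(1-\tau).
$$

**Lemma 2.1.** *Suppose $\theta^2\le\rho\le\delta_0$ and $|z-q(x)|\le\rho$. Then*
$$
\bar G=\mu(z-q-\beta\theta^2)+O(k\rho^2),\qquad \partial_z\bar G=\mu(1+O(\rho)),\qquad
D\bar G=d\cdot\bar G-2\mu\beta\theta^2+O(k\rho^2),
$$
$$
s^2=s_0^2(1+O(\theta+\rho)),\qquad D(s^2)=d\cdot s_0^2(1+O(\theta+\rho)).
$$
*The first two $z$-derivatives of $\bar G/k$ and $D\bar G/k$ are bounded.*

**Proof.** Up to exponentially small tails, $\bar G/(k(2\pi)^{d/2})$ is the convolution of $\Psi$ with a Gaussian of covariance $\theta^2I$. It therefore equals $\Psi+\frac12\theta^2\Delta\Psi+O(\theta^4)$. This expansion may be differentiated by $\partial_z$ and by $D$. Taylor expansion at $q(x)$ proves the statements about $\bar G$.

For the variance, substitute $x'=x+\theta u$, so that $D\alpha=e^{-|u|^2/2}(|u|^2\chi+D\chi)$. Now use $\int(|\chi-\psi|+|D\chi|)\,\mathrm dy=O(\theta)$, together with $\int e^{-|u|^2}\mathrm du=\pi^{d/2}$ and $\int|u|^2e^{-|u|^2}\mathrm du=\frac d2\pi^{d/2}$. ∎

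### 2.2 Poisson sampling and localization

In the proofs, we replace the sample by a Poisson process with intensity $\lambda$, keeping the factor $1/N$ in (1.1). The process has exactly $N$ points with probability at least $cN^{-1/2}$, and it is then an ordinary sample. By the Borel–Cantelli lemma, a statement that fails with Poisson probability $O(N^{-3})$ holds almost surely for all large $N$ in the original model.

We use two standard facts. The first is Mecke's formula [8, Chapter 4]: for the process $\Pi$,
$$
\mathbb E\sum_{\zeta\in\Pi}H(\zeta,\Pi\setminus\{\zeta\})=\int\mathbb EH(\zeta,\Pi)\,\lambda(\mathrm d\zeta),
$$
and likewise for pairs of distinct points. The second is Bernstein's inequality: if $|\varphi|\le C$, then w.o.p.
$$
\Big|\sum_m\varphi(X_m,Y_m)-\int\varphi\,\mathrm d\lambda\Big|\le\ell^2\big(1+\|\varphi\|_{L^2(\lambda)}\big).\tag{2.2}
$$
In particular, there are at most $2N$ points w.o.p. For $\theta\ge1/N$, the kernel summands used below have Lipschitz constants polynomial in $N$. A union bound over a grid therefore makes (2.2) uniform in $x$, $\theta$ and bounded $z$ for these summands.

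For $\theta\le N^{-\varepsilon_0}$, partition $\mathbb T$ into equal cubes $Q$ with side between $\theta/2$ and $\theta$. For $x\in Q$, the *localized* sum $G^\circ(x,z)$ retains only points whose contexts are within $\theta\ell$ of $Q$. When there are at most $2N$ points, $G-G^\circ$ and its derivatives in $z,\theta$ are negligible. The moments in Lemma 2.1 also change negligibly.

The cubes can be split into $O(\ell^d)$ classes, within each of which the enlarged cubes are disjoint. Suppose $S_Q$ depends only on the points retained for $Q$, and $|S_Q|\le M$. Hoeffding's inequality in each class gives, w.o.p.,
$$
\Big|\sum_Q(S_Q-\mathbb ES_Q)\Big|\le C\ell^{d+1}\theta^{-d/2}M.\tag{2.3}
$$

### 2.3 Local limit estimates

Fix a smooth even probability density $\Lambda$, supported on $[-1,1]$ and positive in its interior. Put $\Lambda_\nu(t)=\Lambda(t/\nu)/\nu$. Let $\gamma_s$ be the centered normal density with variance $s^2$.

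**Lemma 2.2.** *Fix $a,\delta>0$. Let $N^{\delta-1/d}\le\theta\le N^{-\varepsilon_0}$ and $N^{-a}\le\nu\le1$. The following hold for both $G$ and $G^\circ$.*

*(i) Put $p(t)=\mathbb E\Lambda_\nu(G(x,z)+t)$ and $J(t)=\mathbb E[DG(x,z)\Lambda_\nu(G(x,z)+t)]$. Then $s^2\asymp k$ and, uniformly in $t$,*
$$
\begin{aligned}
p^{(i)}(t)&=\gamma_s^{(i)}(\bar G+t)+O(k^{-(i+2)/2}), &&0\le i\le4,\\
J^{(i)}(t)&=D\bar G\,p^{(i)}(t)+\tfrac12D(s^2)\,p^{(i+1)}(t)+O(k^{-(i+1)/2}), &&0\le i\le2.
\end{aligned}
$$
*This remains true after deleting a fixed subset of $\{|y-q(x)|<\delta_0\}$ from the intensity, with the moments recomputed accordingly.*

*(ii) Suppose $|x-x'|\ge N^{-a}$, and put $\xi=\min\{1,|x-x'|/\theta\}$. For all $z,z',t,t'$,*
$$
\mathbb P\big(|G(x,z)+t|\le\nu,\ |G(x',z')+t'|\le\nu\big)\le\frac{C\nu^2}{k\xi}.
$$

**Proof.** See the Appendix. ∎

## 3 Stationary Bandwidths: Supercritical Case

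Individual velocities have size about $\sigma$, whereas $\mathcal D_N(\theta)$ has size $\sigma^2$. We need to exhibit this cancellation. Near the threshold, the denominator in (2.1) does not concentrate, so it cannot be linearized. We instead prove cancellation within each cube by an entropy argument, and compute the mean by a Kac–Rice type change of variables that removes the denominator.

Fix a small $\varepsilon>0$, and put $\rho=N^\varepsilon\sigma$ and $\nu=N^{-4}$. Write $U\prec U'$ if $|U|\le N^{C'\varepsilon}U'$ for an absolute constant $C'$. The *slab* is the set $\{(x,z):|z-q(x)|\le\rho\}$.

In the next three lemmas, $G$, $G_n$ and $z_n$ denote the localized quantities, and $\theta$ is fixed with
$$
C_0\theta_N\le\theta\le N^{-\varepsilon_0}.\tag{3.1}
$$
In this range, $k\theta\ge\ell^{-d}$ and $\sigma\le2N^{-2\varepsilon_0}$.

**Lemma 3.1.** *If $C_0=C_0(\varepsilon)$ is large enough, there is an event $\mathcal E$ of probability at least $1-N^{-20}$ with the following properties. There are at most $2N$ points. Throughout the slab, both for $G$ and for $G$ with any one term deleted,*
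$$
\pm G(x,q(x)\pm\rho/4)\ge2,\qquad \partial_zG\ge N^{-\varepsilon}k,\qquad DG\prec k\sigma,\qquad
\partial_zG,\ \partial_zDG,\ \theta\partial_z^2G\prec k .
$$

**Proof.** The bounds on $G$ and $DG$ follow from Lemma 2.1 and (2.2), since $k\rho\ge N^\varepsilon\sqrt k$. The summands of the last three functions are bounded by
$$C\theta^{-1}e^{-(|x-X_m|^2+(z-Y_m)^2)/4\theta^2}.$$
By (2.2), the sum of these bounds is at most $C\theta^{-1}\ell^2(1+k\theta)\prec k$.

For the lower bound, let $r=\max\{\theta,(C_1\ell/N)^{1/(d+1)}\}$. Cover the slab by $O(N)$ boxes of diameter at most $r$ and volume at least $cr^{d+1}$. For large $C_1$, every box contains at least $cNr^{d+1}\ge2$ points, except with probability $N^{-21}$. Even after one deletion, (2.1) then gives $\partial_zG\ge cke^{-r^2/2\theta^2}$. For large $C_0$, we have $r^2/\theta^2\le\varepsilon\ell$, which proves the claim. ∎

On $\mathcal E$, the function $v=-DG/\partial_zG$ satisfies $v\prec\sigma$ and $\partial_zv\prec1+\sigma/\theta$ in the slab, also after one deletion. In particular,
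$$
|z_n-q(X_n)|\le\rho/4,\qquad Dz_n\prec\sigma .
$$
We record two further consequences.

- **(S1)** If $G_n$, $DG_n$ and $\partial_zG_n$ are each perturbed by at most $\nu$ on $|z-q(X_n)|\le\rho/2$, then the zero and its velocity change by at most $\nu$. Indeed, the changes are $\prec\nu/k$ and $\prec\nu(1+\sigma/\theta)/k$.
- **(S2)** The velocities for $\kappa=0$ and $\kappa=1$ differ by $\prec(1+\sigma/\theta)/k$. Indeed, one deletion changes $G$ and $DG$ by $O(1)$, changes $\partial_zG$ by $O(1/\theta)$, and moves the zero by $\prec1/k$.

To cover every choice of subgradients, define
$$
W_n^\pm=\psi(z_n,Y_n)Dz_n\pm|Dz_n|\,\mathbf 1\{|Y_n-z_n|\le\nu\},\qquad S_Q^\pm=\sum_{X_n\in Q}W_n^\pm .
$$
A term is set to zero if $G_n$ has no summands.

**Lemma 3.2.** *On $\mathcal E$, outside an event of negligible probability, every cube satisfies*
$$S_Q^\pm\prec k\sigma^2+(1-\kappa)\sigma/\theta .$$

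**Proof.** Condition on all contexts, on which points lie in the slab, and on the demands of those points. Call the remaining points *outer*. By (2.2), we may assume that there are at most $2N$ points, that $\prec k$ of them have contexts in $Q$, and that $\prec k\sigma$ of these lie in the slab. The slab points contribute $\prec k\sigma^2$.

For an outer point, $W_n^\pm=e_nDz_n$ on $\mathcal E$, where $e_n=\psi(q(X_n),Y_n)$. The $e_n$ are conditionally independent with means $O(\rho)$. By (S2) and $k\sigma^2\ge1$, it suffices to treat $\kappa=1$. The difficulty is that the velocities depend on the $e_n$.

Parameterize $\{x\in Q,\ |z-q(x)|\le\rho/2\}$ by $x=x_Q+\theta u$ and $z=q(x)+\rho t$, where $x_Q$ is the center of $Q$. On this set, each outer point satisfies
$$|z-Y_m|+C|x-X_m|\ge\rho/2 .$$
Derivatives of its summand in $u$ are bounded. A derivative involving $j\ge1$ differentiations in $t$ is bounded by $C(\rho/\theta)^je^{-c\rho^2/\theta^2}\le C$. Hence, for every fixed $r$, the outer parts of $G$, $DG$ and $\partial_zG$ have $C^r$ norm at most $C_rN^2$ in $(u,t)$.

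By the Kolmogorov–Tikhomirov bound [15, Theorem 2.7.1], these triples of functions can be divided into at most $\exp(C_r(N^2/\nu)^{(d+1)/r})$ classes of uniform diameter at most $\nu$. For large $r$, there are at most $\exp(N^\varepsilon)$ classes.

In each class realized on $\mathcal E$, fix one realization, and denote its velocities by $v_n^*\prec\sigma$. By (S1), every other realization on $\mathcal E$ in that class has $|Dz_n-v_n^*|\le\nu$. Hoeffding's inequality gives
$$
\Big|\sum_{X_n\in Q,\ n\text{ outer}}(e_n-\mathbb Ee_n)v_n^*\Big|\le N^\varepsilon\Big(\sum_{X_n\in Q}(v_n^*)^2\Big)^{1/2}\prec\sqrt k\,\sigma,
$$
except with conditional probability $2\exp(-2N^{2\varepsilon})$. This survives a union bound over the classes and cubes. The outer points therefore contribute $\prec\sqrt k\sigma+k\sigma^2+N\nu\prec k\sigma^2$. ∎

Define
$$
T_N(\theta)=4B\theta^4+\frac{d\,(2^{1+d/2}\kappa-1)A}{N\theta^d}.
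$$

**Lemma 3.3.** *For either sign, $N^{-1}\mathbb E\big[\mathbf 1_{\mathcal E}\sum_nW_n^\pm\big]=T_N(\theta)+O((\theta+\rho)\rho^2)$.*

**Proof.** *Step 1: removing the denominator.* Put
$$
U_n=-\int_{|z-q(X_n)|\le\rho}\psi(z,Y_n)\,DG_n(z)\,\Lambda_\nu(G_n(z))\,\mathrm dz .
$$
On $\mathcal E$, the measure $\Lambda_\nu(G_n)\partial_zG_n\,\mathrm dz$ has mass one and is supported within $\nu N^\varepsilon/k$ of $z_n$. Thus
$$|U_n-W_n^\pm|\le\nu+C\,\mathbf 1\{|Y_n-z_n|\le\nu\}.$$
The indicator can be nonzero only if $|G_n(Y_n)|\le N\nu$. By Mecke's formula and Lemma 2.2(i), the expected number of such indices is $O(N^2\nu)$.

Also, $\mathbb E(\sum_n|U_n|)^2\le CN^4\nu^{-2}$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes $O(N^{-4})$ to $\mathbb E\sum_nU_n$. It therefore suffices to compute
$$
\frac1N\mathbb E\sum_nU_n=-\iint_{\rm slab}\int f(x,y)\psi(z,y)\big[J(\kappa\chi)+\kappa\,D\chi\;p(\kappa\chi)\big]\,\mathrm dy\,\mathrm dz\,\mathrm dx,\tag{3.2}
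$$
where we have used Mecke's formula again.

*Step 2: integrating over the demand.* Write $e=\theta+\rho$. Lemmas 2.1 and 2.2 give $\|p\|_\infty\le Ck^{-1/2}$ and $\|J^{(i)}\|_\infty\le C\rho k^{(1-i)/2}$ for $i\le2$. Moreover,
$$\int f\psi\chi\,\mathrm dy=g\tau(1-\tau)+O(e),\qquad \int|D\chi|\,\mathrm dy=O(\theta).$$
Expanding $J$ at zero, we find that the inner integral in (3.2) is
$$
\Psi(x,z)J(0)+\kappa g\tau(1-\tau)J'(0)+O(e\rho).\tag{3.3}
$$

*Step 3: integrating over the order.* Let $\gamma=\gamma_{s_0}$ and
$$
J_i(t)=(td-2\mu\beta\theta^2)\gamma^{(i)}(t)+\tfrac d2s_0^2\gamma^{(i+1)}(t),\qquad i=0,1 .
$$
The same two lemmas give
$$
J^{(i)}(0)=J_i(\bar G)+O\big(\rho k^{(1-i)/2}H\big),\qquad H:=k^{-1/2}+e\exp(-c\bar G^2/k).
$$
Since $\partial_z\bar G\asymp k$, the integral of $H$ across the slab is $O(ek^{-1/2})$. Since $\Psi=O(\rho)$, these errors contribute $O(e\rho^2)$.

Next use $\Psi=f_0(\bar G/\mu+\beta\theta^2)+O(\rho^2)$ and substitute $t=\bar G$, with $\mathrm dz=(1+O(\rho))\,\mathrm dt/\mu$. The range of $t$ contains $[-cN^\varepsilon\sqrt k,cN^\varepsilon\sqrt k]$, so it may be extended to $\mathbb R$. We have
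$$J_0(t)=(td/2-2\mu\beta\theta^2)\gamma(t),\qquad \int J_1=-d .$$
Hence minus the integral of (3.3) over $z$ equals
$$
2f_0\beta^2\theta^4-\frac d2\,\frac{f_0s_0^2}{\mu^2}+\frac{\kappa d\,g\tau(1-\tau)}{\mu}+O(e\rho^2).
$$
Integration over $x$ gives the result. ∎

**Theorem 3.4.** *Suppose $\kappa=1$ or $d\ge2$. There are $C_0,C,c>0$ such that, almost surely for all large $N$,*
$$
\sup_{v\in\mathcal D_N(\theta)}|v-T_N(\theta)|\le(C\theta^2+N^{-c})\Big(\theta^4+\frac1{N\theta^d}\Big)\quad\text{for all }\theta\in[C_0\theta_N,\theta_0].\tag{3.4}
$$
*If $\kappa=0$ and $d=1$, then (3.4) holds on $[N^\delta\theta_N,\theta_0]$ for every fixed $\delta>0$, with $c$ depending on $\delta$.*

**Proof.** First fix $\theta$ in the range (3.1). Truncate each $S_Q^\pm$ at the bound in Lemma 3.2 and apply (2.3). The expected sum of the truncated variables differs from $\mathbb E[\mathbf 1_{\mathcal E}\sum_nW_n^\pm]$ by $O(N^{-10})$. By Lemma 3.3, outside probability $O(N^{-20})$,
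$$
\frac1N\sum_nW_n^\pm-T_N(\theta)\prec\Big(\theta+\sigma+\theta^{d/2}+\frac{1-\kappa}{\theta\sqrt N}\Big)\sigma^2 .
$$
In each stated range, the bracket is at most a negative power of $N$ that does not depend on $\varepsilon$. Fix $\varepsilon$ so small that the resulting bound is $N^{-c}\sigma^2$, and then fix $C_0$.

Take a union bound over a grid of bandwidths with mesh $N^{-10}$. The original functions $G_n,DG_n,\partial_zG_n$ at any bandwidth are within $\nu$ of their localized versions at the nearest grid point. By (S1), every term $\psi_nDz_n$ lies between the corresponding $W_n^--\nu$ and $W_n^++\nu$. This proves (3.4) for $\theta\le N^{-\varepsilon_0}$.

Now let $N^{-\varepsilon_0}\le\theta\le\theta_0$. By Lemma 2.1, the zero $q_\theta(x)$ of $\bar G(x,\cdot)$ satisfies
$$q_\theta=q+\beta\theta^2+O(\theta^4),\qquad Dq_\theta=2\beta\theta^2+O(\theta^4).$$
By (2.2), the functions $G/k$, $DG/k$ and $\partial_zG/k$ are uniformly within $N^{-1/3}$ of their means w.o.p., also after one deletion. Thus $z_n$ and $Dz_n$ are within $CN^{-1/3}$ of $q_\theta(X_n)$ and $Dq_\theta(X_n)$.

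Apply (2.2) at the grid points. Only $O(N^{2/3})$ demands lie within $CN^{-1/3}$ of $q_\theta(X_n)$, and every element of $\mathcal D_N(\theta)$ equals
$$
\int\Psi(x,q_\theta(x))Dq_\theta(x)\,\mathrm dx+O(N^{-1/3})=4B\theta^4+O(\theta^6).
$$
Here we used $k^{-1}\le N^{-1/3}\le\theta^6$, which also shows that $T_N(\theta)=4B\theta^4+O(\theta^6)$. ∎

## 4 Stationary Bandwidths: Subcritical Case

Below the threshold, a single order crossing an empty ball can determine the sign of $\mathcal D_N$. We show that two such crossings do not occur simultaneously, and that crossings of both signs are frequent.

Fix $0<\delta<1/(d(d+1))$ and either value of $\kappa$. For $N^{\delta-1/d}\le\theta\le\theta_N$, we have $k\ge N^\delta$, $k\theta\le1$ and $\theta^d\le N^{-1/2}$. Localized quantities are again marked by a circle.

**Lemma 4.1.** *Outside probability $O(N^{-3})$, the following holds for all $\theta\in[N^{\delta-1/d},\theta_N]$: at most one index $n$ satisfies $\partial_zG_n(z_n)\le N^{-20}$.*

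**Proof.** Assume there are at most $2N$ points, and suppose two indices $n\ne m$ satisfy the inequality. By (2.1), $|\partial_z\log\partial_zG_n|\le CN^2$ for bounded $z$. Also, $|\partial_\theta G_n|\le CN^2$. Round $z_n,z_m$ to points $z,z'$ of $N^{-3}\mathbb Z$, and then round $\theta$ to a grid of mesh $N^{-23}$. We obtain
$$|G_n(z)|\le2N^{-20},\qquad |G_m(z')|\le2N^{-20}.$$
Outside probability $O(N^{-3})$, all contexts are at least $N^{-5}$ apart. By Mecke's formula and Lemma 2.2(ii), the expected number of such choices $(n,m,z,z',\theta)$ with separated contexts is at most
$$CN^2\cdot N^6\cdot N^{23}\cdot N^{-40}\cdot N^5=CN^{-4}. \qquad ∎$$

For the rest of this section, put $\varepsilon=\delta/10$ and $\nu=N^{4\varepsilon-1}$, and let $c_1>0$ be a small constant. A pair $(n,z)$ is a *trigger of sign $\pm$* at $\theta$ if:

1. $z\in(N^\varepsilon/k)\mathbb Z$ and $-2k^{-1/2}\le z-q(X_n)\le-k^{-1/2}$;
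2. $\pm(q(X_n)-Y_n)\ge\delta_0$;
3. the ball of radius $10\theta\sqrt\ell$ about $(X_n,z)$ contains no sample point;
4. $\nu\le G_n^\circ(z)\le3\nu$ and $DG_n^\circ(z)\le-c_1\sqrt k$.

**Lemma 4.2.** *There are $c_0\in(0,1/4)$ and $c_1>0$ such that, for each $\theta\in[N^{\delta-1/d},2c_0\theta_N]$, triggers of both signs exist w.o.p., uniformly in $\theta$.*

**Proof.** Fix a sign and a cube $Q$. Let $Z$ count the triggers of that sign with $X_n\in Q$.

*First moment.* By Mecke's formula, we may fix $(X_n,Y_n)=(x,y)$ and a level $z$ satisfying conditions 1 and 2. Let $G^\circ$ refer to the other points. The ball in condition 3 has $\lambda$-measure at most $Cc_0^{d+1}\ell$, which is at most $\varepsilon\ell$ for small $c_0$. It is therefore empty with probability at least $N^{-\varepsilon}$.

Condition on its being empty. This deletes the ball from the intensity and changes $\bar G,D\bar G,s^2,D(s^2)$ by $O(\ell)$. Lemma 2.1 gives
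$$\bar G\asymp-\sqrt k,\qquad D\bar G=d\cdot\bar G+O(\ell).$$
Apply Lemma 2.2(i) with $t=\kappa\chi(z,y)-2\nu$. We get
$$
J(t)=\tfrac d2\,\bar G\,\gamma_{s_0}(\bar G)+o(1)\le-c,\qquad p(t)\le Ck^{-1/2}.
$$
By (2.2), $|DG^\circ|\le N^\varepsilon\sqrt k$ w.o.p. Splitting the expectation that defines $J$ therefore gives
$$
c\le2c_1\sqrt k\,p(t)+\frac{CN^\varepsilon\sqrt k}{\nu}\,
\mathbb P\big(|G^\circ+t|\le\nu,\ DG^\circ\le-2c_1\sqrt k\big)+o(1).
$$
For small $c_1$, condition 4 thus has conditional probability at least $c\nu N^{-\varepsilon}k^{-1/2}$. The admissible $(x,y)$ have $\lambda$-measure at least $ck$, and each has at least $c\sqrt kN^{-\varepsilon}$ admissible levels. Hence
$$
\mathbb EZ\ge ck\nu N^{-3\varepsilon}=c\theta^dN^\varepsilon .\tag{4.1}
$$

*Pairs.* Suppose two triggers have the same index. Their levels are at least $N^\varepsilon/k\ge\theta$ apart. Any point with context in $Q$ and demand between these levels would make the two values of $G_n^\circ$ differ by at least $c$, contrary to condition 4. The absence of such a point has probability at most $\exp(-cN^\varepsilon)$. These pairs contribute negligibly.

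For distinct indices, use Mecke's formula and Lemma 2.2(ii). Contexts closer than $N^{-10}$ contribute $O(N^{-7})$. Over the other pairs in $Q$, the average of $1/\xi$ is $O(\ell)$. There are $O(k)$ pairs of levels, so
$$
\mathbb E[Z(Z-1)]\le Ck^2\nu^2\ell+O(N^{-7}).
$$
This is of smaller order than the bound in (4.1), because $k\nu N^{3\varepsilon}\le N^{7\varepsilon-1/2}$ and $\varepsilon<1/20$.

Bonferroni's inequality now gives $\mathbb P(Z\ge1)\ge c\theta^dN^\varepsilon$. The variable $Z$ depends only on the points retained for $Q$. There are at least $c(\theta\ell)^{-d}$ independent such variables, so the probability of having no trigger is at most $\exp(-cN^\varepsilon\ell^{-d})$. ∎

**Theorem 4.3.** *Let $\kappa\in\{0,1\}$ and $0<\delta<1/(d(d+1))$. There is $c_0>0$ such that, almost surely for all large $N$, every interval*
$$
\Big(\theta,\ \theta\Big(1+\frac{N^\delta}{N\sqrt{N\theta^d}}\Big)\Big),\qquad N^{\delta-1/d}\le\theta\le c_0\theta_N,
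$$
*contains a local minimizer of $V_N$. In particular, $[c_0\theta_N/2,c_0\theta_N]$ contains at least $N^{1+1/(2d+2)-2\delta}$ local minimizers.*

**Proof.** Work on the event of Lemma 4.1, and apply Lemma 4.2 on a grid of mesh $N^{-5}$. By (2.2), we may also assume that there are at most $2N$ points and that $|D^2G_n|\le Ck$ uniformly.

Let $(n,z)$ be a trigger at a grid point $\theta$. Then $0<G_n(z)\le4\nu$. On an interval of length $C\nu/\sqrt k$ in $\log\theta$, the value of $DG_n(z)$ changes by $O(\nu\sqrt k)$ and so stays below $-c_1\sqrt k/2$. Hence $z_n(\theta')=z$ for some $\theta'$ with
$$0<\log(\theta'/\theta)\le C\nu/\sqrt k .$$

At $\theta'$, condition 3 and (2.1) give $\partial_zG_n(z)\le N^{-30}$. Therefore $Dz_n\ge N^{30}$. By Lemma 4.1, every other velocity is $O(N^{21})$. The $n$th subgradient is $1-\tau$ for a positive trigger and $-\tau$ for a negative one. Thus every element of $\mathcal D_N(\theta')$ has the sign of the trigger.

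Starting from any $\theta$ in the stated range, use a negative trigger at the next grid point. Then use a positive trigger at the first grid point after its crossing. We obtain $\theta<\theta'<\theta''$ with
$$
\mathcal D_N(\theta')\subset(-\infty,0),\qquad \mathcal D_N(\theta'')\subset(0,\infty),\qquad \log(\theta''/\theta)\le CN^{4\varepsilon-1}k^{-1/2}.
$$
The minimum of $V_N$ on $[\theta',\theta'']$ is attained in the interior. Since $4\varepsilon<\delta$, this proves the first assertion. The count follows by taking disjoint intervals, because $N\theta_N^d=N^{1/(d+1)+o(1)}$. ∎

The lower-level Hessian $\partial_zF_{n,\theta}$ is positive everywhere. The constraint qualification used in [13] therefore holds at all of these local minimizers.

## 5 Applications

### 5.1 Out-of-sample regret

Let $\hat z_\theta(x)$ be the zero of $G(x,\cdot)$, that is, the order prescribed for a new context. For an independent observation $(X,Y)$, its regret is
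$$
R_N(\theta)=\mathbb E\big[L(\hat z_\theta(X),Y)-L(q(X),Y)\,\big|\,\text{sample}\big]
=\int_{\mathbb T}\int_{q(x)}^{\hat z_\theta(x)}\Psi(x,z)\,\mathrm dz\,\mathrm dx .
$$
The next formula is the classical bias–variance expansion (compare [10, 17]). We prove it in the uniform form needed for data-dependent bandwidths.

**Proposition 5.1.** *Fix $\delta>0$. Almost surely for all large $N$, uniformly in $\theta\in[N^{\delta-1/d},\theta_0]$,*
$$
|R_N(\theta)-B\theta^4-A/k|\le(C\theta^2+N^{-c})(\theta^4+1/k),
$$
*where $C$ does not depend on $\delta$.*

**Proof.** Suppose first that $\theta\le N^{-\varepsilon_0}$, and put $\rho=N^\varepsilon\sigma$ with $\varepsilon$ small. By Lemma 2.1 and (2.2), w.o.p. we have $|\hat z_\theta-q|\le\rho$ and $|G(x,q(x))|\le k\rho$ uniformly.

For $|z-q(x)|\le\rho$, the increment $G(x,z)-G(x,q(x))$ has mean $\mu(z-q)+O(k\rho^2)$ and variance $O(k\rho)$. Another application of (2.2) gives
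$$\hat z_\theta-q=-G(x,q(x))/\mu+O(\ell^2\rho^{3/2}).$$
Consequently,
$$
R_N(\theta)=\int\frac{f_0\,G^\circ(x,q(x))^2}{2\mu^2}\,\mathrm dx+O(\ell^2\rho^{5/2}).
$$
The integral has mean $B\theta^4+A/k+O((\theta+\rho)\rho^2)$. Each cube contributes $O(\theta^d\rho^2)$ w.o.p. After truncation, (2.3) bounds the deviation from the mean by $C\ell^{d+1}\theta^{d/2}\rho^2$. A polynomial grid in $\theta$ makes this uniform. For small $\varepsilon$, all errors are at most $N^{-c}\sigma^2$.

For $\theta\ge N^{-\varepsilon_0}$, the last part of the proof of Theorem 3.4 gives $\hat z_\theta=q+\beta\theta^2+O(\theta^4)$. Hence $R_N(\theta)=B\theta^4+O(\theta^6)$. ∎

The leading term is minimized at
$$
\theta_N^*=\Big(\frac{dA}{4BN}\Big)^{1/(d+4)},
$$
where it has order $N^{-4/(d+4)}$.

### 5.2 Bandwidths selected by the optimality conditions

**Corollary 5.2 (in-sample training).** *Let $\kappa=1$. Almost surely for all large $N$, system (1.2) has a largest solution $\hat\theta_N$ in $(0,\theta_0]$, and*
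$$
c\theta_N\le\hat\theta_N\le C\theta_N,\qquad
R_N(\hat\theta_N)\asymp N^{-\frac1{d+1}}(\log N)^{\frac{d(d-1)}{2(d+1)}} .
$$

**Proof.** For $\kappa=1$, both terms of $T_N$ are positive. Since $\theta_0$ is small, Theorem 3.4 gives $\mathcal D_N(\theta)\subset(0,\infty)$ on $[C_0\theta_N,\theta_0]$. Theorem 4.3 supplies a solution above $c_0\theta_N/2$. A largest solution exists because $\mathcal D_N$ has a closed graph. Proposition 5.1 gives its regret. ∎

For a scalar context, the largest stationary bandwidth thus has order $N^{-1/2}$ and regret of order $N^{-1/2}$. The corresponding optimal orders are $N^{-1/5}$ and $N^{-4/5}$.

**Corollary 5.3 (leave-one-out training).** *Let $\kappa=0$ and $0<\delta<3/((d+1)(d+4))$. Almost surely for all large $N$, system (1.2) has a solution in $[N^\delta\theta_N,\theta_0]$. Every solution $\theta$ in this interval satisfies*
$$
\theta=\theta_N^*(1+O(N^{-c})),\qquad
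R_N(\theta)=(1+o(1))\min_{N^{\delta-1/d}\le\theta'\le\theta_0}R_N(\theta').
$$

**Proof.** Now $T_N(\theta)=4B\theta^4-dA/k$. By Theorem 3.4, $\mathcal D_N$ is negative at the left endpoint and positive at the right endpoint. So $V_N$ has an interior minimizer on the interval, which solves (1.2).

At any solution, (3.4) and the smallness of $\theta_0$ first give $\theta^4\asymp1/k$. Substituting this into (3.4) gives $4B\theta^4=(1+O(N^{-c}))\,dA/k$. Proposition 5.1 completes the proof. ∎

By Theorem 4.3, the exponent $1/(d+1)$ in the lower cutoff cannot be improved, even for leave-one-out training.

We have not determined the limiting constant in $\hat\theta_N/\theta_N$, or a matching upper bound on the number of local minimizers. Context distributions with a boundary or a vanishing density are also outside the scope of these results.

## A Appendix

### A.1 Proof of Lemma 2.2

Write $G=G(x,z)$ and $G'=G(x',z')$, with summands $\alpha$ and $\alpha'$. For a Poisson process,
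$$
\big|\mathbb Ee^{\mathrm i(\omega G+\omega'G')}\big|=\exp\Big(-\int\big(1-\cos(\omega\alpha+\omega'\alpha')\big)\,\mathrm d\lambda\Big).
$$
We first bound this for $|\omega'|\le|\omega|\le N^{a+1}$.

Choose an interval $I\subset[q(x)-9\delta_0,q(x)+9\delta_0]$ of length $\delta_0$, at distance at least $\delta_0$ from $z$, $z'$ and $q(x)$. Restrict the integral to the points $(x+\theta u,y)$ with $|u|\le1$ and $y\in I$. Their intensity is at least $ck\,\mathrm du\,\mathrm dy$. Neither localization nor the deletion in part (i) removes them from $G$.

On $I$, the functions $\chi(z,\cdot)$ and $\chi(z',\cdot)$ differ negligibly from constants $b,b'\in\{-\tau,1-\tau\}$. Up to a negligible error, the phase is therefore
$$
P(u)=b\omega e^{-|u|^2/2}+b'\omega'e^{-|u-v|^2/2},\qquad v=(x'-x)/\theta .
$$
Put $M=|b\omega+b'\omega'|+\xi|\omega|$. The functions $P/M$ are bounded in $C^3$ on the unit ball.

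Consider any convergent sequence of these functions, distinguishing the cases $v\to0$, $|v|\to\infty$ and $v\to v_0\ne0$. Its limit is a nontrivial linear combination of $e^{-|u|^2/2}$ and either a directional derivative or a proper translate of it. No such combination is constant on a ball.

By compactness, there is a cube of fixed size on which one partial derivative of $P$ has absolute value between $cM$ and $CM$. Substituting $P$ for that coordinate gives $\int_{|u|\le1}(1-\cos P)\,\mathrm du\ge c\min\{1,M^2\}$. Hence
$$
\big|\mathbb Ee^{\mathrm i(\omega G+\omega'G')}\big|\le2\exp\big(-ck\min\{1,M^2\}\big).\tag{A.1}
$$

*Part (i).* The same region shows that $s^2\ge ck$, and $s^2\le Ck$ is immediate. Take $\omega'=0$ in (A.1). The characteristic exponent of $G-\bar G$ is $-s^2\omega^2/2+O(k|\omega|^3)$. Therefore
$$
\big|\mathbb Ee^{\mathrm i\omega(G-\bar G)}-e^{-s^2\omega^2/2}\big|\le Ck|\omega|^3e^{-ck\omega^2},\qquad |\omega|\le1 .
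$$
In the Fourier inversion formula for $p^{(i)}$, frequencies $1\le|\omega|\le N^{a+1}$ contribute negligibly by (A.1). Larger frequencies contribute negligibly by the rapid decay of $\hat\Lambda(\nu\omega)$. On $|\omega|\le1$, we have $\hat\Lambda(\nu\omega)=1+O(|\omega|)$. Integrating these bounds against $|\omega|^i$ proves the formula for $p^{(i)}$.

By Mecke's formula,
$$J^{(i)}(t)=\int D\alpha\;p^{(i)}(t+\alpha)\,\mathrm d\lambda .$$
Expand to first order in $\alpha$. The coefficients are $\int D\alpha\,\mathrm d\lambda=D\bar G$ and $\int\alpha D\alpha\,\mathrm d\lambda=\frac12D(s^2)$. The remainder is at most $Ck\|p^{(i+2)}\|_\infty\le Ck^{-(i+1)/2}$.

*Part (ii).* Esseen's concentration inequality [4] bounds the probability by
$$
C\nu^2\iint_{|\omega|,|\omega'|\le1/\nu}\big|\mathbb Ee^{\mathrm i(\omega G+\omega'G')}\big|\,\mathrm d\omega\,\mathrm d\omega' .
$$
By (A.1), the integral over $|\omega'|\le|\omega|$ is at most $C/(k\xi)+C\nu^{-2}e^{-ck}\le C/(k\xi)$. Interchanging $(x,z)$ and $(x',z')$ gives the same bound on the remaining region. ∎
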